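# Stitching converges to the optimal graphical Gaussian process on every graph, with a sharp rate for Matérn fields

Claude

*Autonomous unpublished manuscript*

## Summary

Dey, Datta and Banerjee showed that a stationary cross-covariance function and an inter-variable graph determine an optimal graphical Gaussian process. They proposed stitching on a finite set of knots as a computable substitute. We prove that the optimal process is a limit of stitched processes, for every graph and every spectral density that is nonsingular almost everywhere. For nondegenerate multivariate Matérn models and irregular knots of spacing $h$, all cross-covariances, including those of pairs not joined by an edge, are recovered with uniform error $O(h^{2\nu})$ outside a boundary layer of logarithmic width. Here $\nu$ is the smallest marginal smoothness. Neither the rate nor the order of the width can be improved in general. Decomposability, weak dependence and equal smoothness are not assumed.

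## 1. Introduction

Joint models for many spatially indexed outcomes are commonly built on a zero-mean Gaussian process (GP) $w=(w_1,\ldots,w_q)^{\mathrm T}$ on $\mathbb R^d$ with cross-covariance function $C=(C_{ij})$. When $q$ is large, it helps to organize the dependence by a graph on the variables. Extending Dahlhaus (2000), Dey et al. (2022) call $w$ a *graphical Gaussian process* (GGP) if any two non-adjacent component processes are conditionally independent given all the others.

Their Theorem 1 applies the covariance selection of Dempster (1972) to the spectral density at each frequency. The resulting GGP retains the marginals of $C$ and its cross-covariances along edges, and minimizes an integrated Kullback–Leibler divergence. It comes without a finite construction. Their Theorem 2 supplies a finite construction, *stitching*, which combines covariance selection at a set of knots with the predictive process of Banerjee et al. (2008). The stitched process is a GGP with the correct marginals, but it is shown to match the optimal cross-covariances only along edges and at the knots. Stitching is meant to approximate the optimal GGP, yet neither convergence nor an error bound is proved.

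Along an edge, convergence reduces to consistency of kriging. The difficulty lies with the remaining pairs. For a non-decomposable graph their cross-covariances solve a nonlinear system whose size grows with the number of knots, and for irregular knots this system does not decouple over frequencies.

Later work has not, to our knowledge, closed this gap. Dey et al. (2023) treat covariance selection for partially separable processes and relate stitching to basis truncation through an approximate Nyström argument. Waghmare & Panaretos (2023) construct canonical completions of kernels for junction-tree and band patterns. Waghmare et al. (2023) allow general graphs but require Hilbert–Schmidt cross-correlation operators, which excludes dependent stationary fields on $\mathbb R^d$. Peruzzi (2026), Chen et al. (2026) and Dey et al. (2026) obtain process-level conditional independence from special spectral or operator models. Chen et al. name dependence on the knots as a potential disadvantage of stitching.

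We strengthen the two theorems of Dey et al. (2022) by joining them. Theorem 1 shows that finite stitching attains their optimal GGP in the limit, with no regularity condition on the spectral density. Theorem 2 shows that for Matérn models the error has the order of the univariate kriging variance, on every graph. Proposition 1 shows that this is sharp.

The proofs borrow three ideas from finite element analysis: Galerkin orthogonality, doubling of the rate by duality, and weighted norms for pointwise estimates (Brenner & Scott, 2008). They also use local polynomial reproduction (Wendland, 2005). Lemmas 1 and 2 make these tools applicable to covariance selection.

## 2. Method

### 2.1. The optimal process and the stitched process

Let $\mathcal G$ be any graph on $\{1,\ldots,q\}$, and let $\bar E$ consist of the pairs $(i,j)$ that are adjacent or equal. Let $A$ be a Hermitian positive definite (p.d.) matrix partitioned into $q\times q$ blocks. Write $\operatorname{sel}A$ for the unique p.d. matrix that agrees with $A$ on the blocks in $\bar E$ and whose inverse vanishes on the other blocks (Dempster, 1972; Grone et al., 1984).

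Throughout, $C$ is real and stationary,
$$C(s,t)=(2\pi)^{-d}\int e^{\mathrm i\omega\cdot(s-t)}F(\omega)\,d\omega,$$
and $F=(f_{ij})$ is integrable and p.d. almost everywhere. The *optimal GGP* of Dey et al. (2022) has covariance
$$M(s,t)=(2\pi)^{-d}\int e^{\mathrm i\omega\cdot(s-t)}\operatorname{sel}F(\omega)\,d\omega. \tag{1}$$
Since $|(\operatorname{sel}F)_{ij}|\le(f_{ii}f_{jj})^{1/2}$, their square-integrability assumption is not needed to define (1).

For a set $\mathcal L$ of $n$ knots, the *stitched GGP* has $M^{\mathcal L}_{ii}=C_{ii}$ and, for $i\ne j$,
$$M^{\mathcal L}_{ij}(s,t)=C_{ii}(s,\mathcal L)C_{ii}(\mathcal L,\mathcal L)^{-1}\{\operatorname{sel}C(\mathcal L,\mathcal L)\}_{ij}\,C_{jj}(\mathcal L,\mathcal L)^{-1}C_{jj}(\mathcal L,t). \tag{2}$$

**Definition 1.** Fix $\kappa\in(0,1]$. A set of points is an *$h$-net* for $\mathcal D\subset\mathbb R^d$ if its points are at least $\kappa h$ apart and every point of $\mathcal D$ lies within distance $h$ of one of them.

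### 2.2. An orthogonality relation for stitching

Let $H_0$ be complex $L^2(\mathbb R^d)$. We identify each element with its Fourier transform, so that $\langle x,y\rangle=(2\pi)^{-d}\int\bar xy\,d\omega$. Functions of $\omega$ act as Fourier multipliers, and $\tau_s=e^{-\mathrm i\omega\cdot s}$ is translation by $s$. Put $H=H_0^q$, and write $xe_i$ for the vector with $x$ in position $i$ and zeros elsewhere. Operators on $H_0$ act on $H$ componentwise. The Hilbert–Schmidt and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$.

Let $R(\omega)$ be $\operatorname{sel}F(\omega)$ rescaled to have unit diagonal, and let $\Theta=R^{-1}$. Represent $w_i(s)$ by $\xi_{is}=\tau_sf_{ii}^{1/2}$. Let $P_i$ be the orthogonal projection onto the span of $\{\xi_{il}:l\in\mathcal L\}$, and put $Q_i=I-P_i$, $P=\bigoplus_iP_i$ and $Q=I-P$.

Let $S=PSP$ be the operator whose form on the vectors $\xi_{il}e_i$ is $\operatorname{sel}C(\mathcal L,\mathcal L)$. Let $K=PKP$ be its inverse on $PH$. Then
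$$S_{ij}=P_iR_{ij}P_j\ \text{ on }\bar E,\qquad K_{ij}=\Theta_{ij}=0\ \text{ off }\bar E. \tag{3}$$
The operators $R$ and $S$ are nonnegative with diagonal blocks of norm at most one, so both lie between $0$ and $qI$. Define
$$D=S-R,\qquad B=K^{1/2}(R-S).$$
Kriging is the projection $P_i$, so (2) gives
$$M^{\mathcal L}_{ij}(s,t)-M_{ij}(s,t)=\langle\xi_{is},D_{ij}\xi_{jt}\rangle\qquad(i\ne j). \tag{4}$$
All proofs are in the Supplementary Material.

**Lemma 1.** *The following hold for every graph and every finite set of knots.*

*(a) The diagonal blocks of $KDP$ vanish.*

*(b) If $\Theta xe_i\in H$ and $y\in P_iH_0$, then $\langle B\Theta xe_i,\,Bye_i\rangle=0$.*

*(c) $\operatorname{tr}(KR)=nq$ and $\|B\|_2\le2qn^{1/2}$.*

*(d) If $\Theta$ is bounded, then $(\Theta D\Theta)_{ij}=(\Theta B^*B\Theta)_{ij}$ off $\bar E$.*

Part (b) is an exact orthogonality relation, although covariance selection is nonlinear. The next lemma converts it into a bound by the best-approximation errors
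$$p_i(x)=\inf_{y\in P_iH_0}\|B(x-y)e_i\|.$$

**Lemma 2.** *Suppose that $R\ge\lambda I$ with $\lambda>0$. For p.d. Hermitian $q\times q$ matrices $X$, put*
$$\varphi_X(\omega)=\det\{I+R(\omega)\}^{q+1}e^{-\operatorname{tr}\{R(\omega)X\}},\qquad\theta(X)=e^{\lambda\operatorname{tr}X/2}\det X.$$
*There is a constant $c$, depending only on $q$ and $\lambda$, such that every $x\in H_0$ satisfies*
$$\sum_i\|B\Theta xe_i\|^2\le c\int_{X>0}\theta(X)\sum_ip_i(\varphi_Xx)^2\,dX.$$

### 2.3. Convergence to the optimal process

Write
$$\Delta_{\mathcal L}(s)=\max_{i,j}\sup_{t\in\mathbb R^d}|M^{\mathcal L}_{ij}(s,t)-M_{ij}(s,t)|,$$
and let $\mathcal D_T$ be the ball of radius $T$ about the origin.

**Theorem 1.** *Let $\mathcal G$ be any graph and let $F$ be p.d. almost everywhere.*

*(a) There is a sequence of finite sets $\mathcal L$, each contained in a cubic grid, along which $\Delta_{\mathcal L}\to0$ uniformly on compact sets.*

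*(b) Suppose that $\operatorname{tr}F(\omega)\le\bar f(|\omega|)$, where $\bar f$ is bounded and non-increasing and $\int\bar f(|\omega|)\,d\omega<\infty$. For each $h$, let $\mathcal N_h$ be an arbitrary $h$-net for $\mathbb R^d$. Then*
$$\lim_{h\to0}\ \limsup_{T\to\infty}\ \frac1{|\mathcal D_T|}\int_{\mathcal D_T}\Delta_{\mathcal N_h\cap\mathcal D_T}(s)^2\,ds=0. \tag{5}$$

By part (a), the optimal GGP is always a limit of stitched GGPs in finite-dimensional distributions. The spectral density may be discontinuous or unbounded, and the coherences may approach one. Part (b) shows that, under a mild condition, the limit does not depend on the arrangement of the knots.

## 3. Graphical Matérn Gaussian processes

### 3.1. Spectral densities of Matérn type

Let $\Lambda(\omega)=(1+|\omega|^2)^{1/2}$. For $a>0$, let $\mathcal W_a$ be the Banach algebra of functions
$$\varphi(\omega)=\varphi(\infty)+\int e^{-\mathrm i\omega\cdot u}g(u)\,du,\qquad|\varphi|_a=|\varphi(\infty)|+\int e^{a|u|}|g(u)|\,du<\infty.$$

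**Definition 2.** Let $\nu_1,\ldots,\nu_q>0$ and $m_i=\nu_i+d/2$. The density $F$ is of *Matérn type* if the matrix $A=(\Lambda^{m_i+m_j}f_{ij})$ has entries in some $\mathcal W_a$ and its eigenvalues are bounded away from zero.

The multivariate Matérn model (Gneiting et al., 2010) has $f_{ij}=c_{ij}(\phi_{ij}^2+|\omega|^2)^{-\nu_{ij}-d/2}$ with $\nu_{ii}=\nu_i$. Hence
$$A_{ij}=c_{ij}\Big(\frac{1+|\omega|^2}{\phi_{ij}^2+|\omega|^2}\Big)^{\nu_{ij}+d/2}\Lambda^{\nu_i+\nu_j-2\nu_{ij}}.$$
Validity forces $2\nu_{ij}\ge\nu_i+\nu_j$ when $c_{ij}\ne0$, so $A_{ij}\in\mathcal W_a$ for small $a$ by §S1.2. The model is therefore of Matérn type whenever its coherence matrix is uniformly nonsingular.

This holds automatically for the parametrization of Apanasovich et al. (2012) used by Dey et al. (2022). There $F(\omega)$ is the Hadamard product of a fixed p.d. matrix and a nonnegative definite matrix. The Schur product theorem then bounds $F$ below by a fixed positive multiple of its diagonal.

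### 3.2. Rate of convergence

Put $\nu=\min_i\nu_i$ and $\bar\nu=\max_i\nu_i$. For a bounded set $\mathcal D$, let $\delta(s)$ be the distance from $s$ to the complement of $\mathcal D$.

**Theorem 2.** *Let $\mathcal G$ be any graph and let $F$ be of Matérn type. There are constants $a,c>0$, depending only on $F$, $\mathcal G$, $d$ and $\kappa$, with the following property. If $h\le1$ and $\mathcal L$ is an $h$-net for $\mathcal D$ with $n$ points, then for all $i,j$ and all $s,t\in\mathbb R^d$,*
$$|M^{\mathcal L}_{ij}(s,t)-M_{ij}(s,t)|\le c\,h^{2\nu}\rho(s)\rho(t),\qquad\rho(s)=1+n^{1/2}h^{-\bar\nu-d}e^{-a\delta(s)}. \tag{6}$$
*In particular, the error is at most $4ch^{2\nu}$ whenever $\delta(s)$ and $\delta(t)$ exceed $a^{-1}\log(n^{1/2}h^{-\bar\nu-d})$.*

No regularity of $\mathcal D$ is required. Outside the boundary layer, any two $h$-nets give covariances within $O(h^{2\nu})$ of each other, which quantifies the dependence on the knots. For a fixed bounded study region, we may spread the knots over a ball whose radius is a large multiple of $\log(1/h)$. The uniform error on the region is then $O\{n^{-2\nu/d}(\log n)^{2\nu}\}$.

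### 3.3. Sharpness

**Proposition 1.** *(a) Let $C=\Sigma C_0$, where $C_0$ is a Matérn covariance of smoothness $\nu$, $\Sigma$ is p.d., and $\Sigma_{ij}\ne0$ for some edge $(i,j)$. There is $c'>0$ such that, for $h\le1$, every finite $h$-net $\mathcal L$ satisfies*
$$|M^{\mathcal L}_{ij}(s,s)-M_{ij}(s,s)|\ge c'h^{2\nu}$$
*at every point $s$ at distance $\kappa h/2$ from a knot.*

*(b) Let $d=1$ and let $\mathcal G$ be the path on three vertices. There are a Matérn model satisfying Definition 2 with $\nu=1/2$, and a constant $c'>0$, such that*
$$|M^{\mathcal L}_{13}(0,0)-M_{13}(0,0)|\ge c'e^{-4T}\quad\text{whenever }0\in\mathcal L\subset[-T,T].$$

Thus the exponent in (6) is optimal for every $\nu$, every $d$ and every graph with an edge. By part (b), attaining it can require a layer of width of order $\log(1/h)$. In particular, filling a fixed bounded region with knots need not recover the optimal GGP.

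## 4. Discussion

These results justify stitching as an approximation to the optimal GGP. They also give a rule for placing knots: choose the spacing from the roughest variable, and extend the knots a logarithmic distance beyond the study region.

Three questions remain. We have not tracked the dependence of the constants on $q$. For general spectral densities, (5) is an iterated limit of spatial averages, and we do not know whether it can be made uniform. Finally, we have not treated nonstationary $C$.

# Supplementary Material

## S1. Preliminaries

Throughout, $h\le1$. Constants $c$ may change from line to line, but never depend on $h$, the knots, the domain or the locations.

### S1.1. Local interpolation

Write $\|u\|_{r,h}=\|(1+h^2|\omega|^2)^{r/2}u\|$. For $r\ge0$ we have $\|\Lambda^ru\|_{r',h}\le h^{-r}\|u\|_{r+r',h}$.

For $z\in\mathbb Z^d$, let $\chi_z$ denote multiplication in space by the indicator of the cube $\square_z=hz+[0,h)^d$. Let $\{\zeta_z\}$ be a smooth partition of unity, obtained by translating and rescaling one compactly supported function to these cubes.

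Let $\mathcal N$ be an $h$-net for $\mathbb R^d$ and let $k>d/2$ be an integer. There is an operator $\mathcal Iu=\sum_{l\in\mathcal N}u(l)\psi_l$ that interpolates on $\mathcal N$ and reproduces polynomials of degree less than $k$. Each $\psi_l$ is real, smooth and supported within $ch$ of $l$, and its derivatives of order $r$ are $O(h^{-r})$.

To construct it, take balls of radius $c_0h$ about the cubes, with $c_0$ large. By Markov's inequality, a polynomial of degree less than $k$ is bounded on such a ball by twice its maximum modulus over the knots in the ball (Wendland, 2005, Ch. 3). Least-squares polynomial fits on these balls are therefore uniformly stable. Blend the fits using $\{\zeta_z\}$. Then add, at each knot, the residual times a bump of radius $\kappa h/2$.

The Bramble–Hilbert lemma and the Sobolev embedding, applied at scale $h$, give
$$\|(I-\mathcal I)u\|_{k,h}\le ch^k\|\nabla^ku\|,\qquad\|\mathcal Iu\|_{k,h}^2\le ch^d\sum_l|u(l)|^2\le c\|u\|_{m,h}^2\quad(m>d/2). \tag{S1}$$

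### S1.2. Bessel kernels and the algebra $\mathcal W_a$

The convolution kernel of $\Lambda^r$ is smooth away from the origin. If $r+d+k>0$, its derivatives of order $k\ge0$ at $u\ne0$ are bounded by
$$c|u|^{-r-d-k}e^{-|u|/2}. \tag{S2}$$
For $r\le0$ and $a<1$ we have $\Lambda^r\in\mathcal W_a$. See Aronszajn & Smith (1961).

The characters of $\mathcal W_a$ are the evaluations at $\infty$ and at complex $\omega$ with $|\operatorname{Im}\omega|\le a$. Consider a finite tuple $\varphi$ of elements of some $\mathcal W_{a_0}$. By dominated convergence, its joint spectrum in $\mathcal W_a$ shrinks to the compact set $\varphi(\mathbb R^d\cup\{\infty\})$ as $a\to0$.

The Shilov–Arens–Calderón theorem states that a function holomorphic near the joint spectrum, composed with the Gelfand transforms, is again a Gelfand transform (Gamelin, 1969, Ch. III). Hence, for any open neighbourhood $\mathcal O$ of that compact set and all small $a$,
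$$\Phi\circ\varphi\in\mathcal W_a,\qquad|\Phi\circ\varphi|_a\le c\sup_{\mathcal O}|\Phi|\qquad(\Phi\text{ holomorphic on }\mathcal O). \tag{S3}$$
The inequality follows from the closed graph theorem.

The map $\operatorname{sel}$ extends holomorphically to a neighbourhood of the p.d. matrices. Indeed, $\operatorname{sel}A=A+Z$, where $Z$ is supported off $\bar E$ and $(A+Z)^{-1}$ vanishes off $\bar E$. The derivative of this equation in $Z$ is injective, because $\operatorname{tr}(Y^*VYV)>0$ for p.d. $V$ and $Y\ne0$. The holomorphic implicit function theorem applies.

### S1.3. Local estimates

Put $m_0=\nu+d/2$ and $g_s=\tau_s\Lambda^{-m_0}$. Take $k\ge2\max_im_i+d$ in §S1.1 and define
$$\Pi_i=(\Lambda^{m_i}\mathcal I\Lambda^{-m_i})^*,\qquad\text{so that}\quad\Pi_iy=\sum_{l\in\mathcal N}\langle\Lambda^{m_i}\psi_l,y\rangle\,\tau_l\Lambda^{-m_i}. \tag{S4}$$
Since $\mathcal I$ interpolates, $\Pi_i$ fixes $\tau_l\Lambda^{-m_i}$ for each $l\in\mathcal N$.

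For $r>0$, let $\eta_r(z)=(1+|z|)^{-d-r}e^{-h|z|/2}$. These sequences satisfy $\eta_r*\eta_{r'}\le c\eta_{\min(r,r')}$. Fix $\alpha\in(0,m_0]$ not exceeding any nonzero difference $m_i-m_0$.

**Lemma S1.** *Let $m=m_i$.*

*(a) If $u$ is supported within $ch$ of $\square_z$ and $s\in\square_{z'}$, then*
$$\|\chi_{z'}\Lambda^mu\|\le ch^{-m}\|u\|_{m,h}\,\eta_m(z-z'),\qquad|\langle g_s,\Lambda^mu\rangle|\le ch^{\nu-m}\|u\|_{m,h}\,\eta_\alpha(z-z').$$

*(b) $\|\Pi_i\|\le c$ and $\|\Pi_i\chi_z\|_1\le c$.*

*(c) $\|\chi_z\Pi_i\chi_{z'}\|\le c\eta_m(z-z')$. For $s\in\square_{z'}$, also $\|\chi_z(I-\Pi_i)g_s\|\le ch^\nu\eta_\alpha(z-z')$.*

*Proof.* (a) Suppose first that $|z-z'|$ is bounded. The first inequality is then $\|\Lambda^mu\|\le h^{-m}\|u\|_{m,h}$. The second follows from Cauchy–Schwarz and
$$\int\Lambda^{2(m-m_0)}(1+h^2|\omega|^2)^{-m}\,d\omega\le ch^{2(\nu-m)}.$$
For large $|z-z'|$, apply (S2) with $r=m$ or $r=m-m_0$, together with $\|u\|_{L^1}\le ch^{d/2}\|u\|$. If $m=m_0$, then $\langle g_s,\Lambda^mu\rangle=u(s)=0$ in this range.

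(b) Let $\|y\|=1$. Split $u=\Lambda^{-m}y$ into $u_0+u_1$, the parts with $|\omega|\le1/h$ and $|\omega|>1/h$. Then $h^k\|\nabla^ku_0\|\le ch^m$ and $\|u_1\|_{m,h}\le ch^m$. By (S1),
$$\|\mathcal Iu-u_0\|_{k,h}\le ch^m,\qquad\|(I-\mathcal I)u\|_{m,h}\le ch^m. \tag{S5}$$
Hence $\Pi_i^*y=\Lambda^mu_0+\Lambda^m(\mathcal Iu-u_0)$ satisfies $\|\Pi_i^*y\|_{k-m,h}\le c$. Restriction from the Sobolev space of order $k-m>d$ to $L^2$ of a unit cube is trace class. Rescaling gives (b).

(c) Suppose in addition that $y$ is supported in $\square_z$. We claim that
$$\|\zeta_{z''}(I-\mathcal I)u\|_{m,h}\le ch^m\eta_m(z-z'').$$
For bounded $|z-z''|$ this follows from (S5). Otherwise (S2) gives, within $ch$ of $\square_{z''}$,
$$|\nabla^ku|\le ch^{d/2}(h|z-z''|)^{m-d-k}e^{-h|z-z''|/2}.$$
Taylor's theorem and polynomial reproduction then prove the claim, because $k\ge2m$.

Apply (a) to each term of $(I-\Pi_i^*)y=\sum_{z''}\Lambda^m\{\zeta_{z''}(I-\mathcal I)u\}$, and use the convolution inequality. Taking adjoints gives both assertions. ∎

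## S2. Proofs

### Proof of Lemma 1

By (3), $PDP$ vanishes on $\bar E$, while $K$ and $\Theta$ vanish off $\bar E$. Since $KDP=K(PDP)$, part (a) follows.

For (b), note that $B\Theta=K^{1/2}-S^{1/2}\Theta$ and $S^{1/2}K^{1/2}=P$. Therefore
$$\langle B\Theta xe_i,Bye_i\rangle=-\langle(K-\Theta)xe_i,\,PDP\,ye_i\rangle.$$
The two vectors on the right occupy disjoint sets of components, so the inner product is zero.

By (a), $\operatorname{tr}(KR)=\operatorname{tr}(KS)=nq$. Thus $\|K^{1/2}R\|_2^2\le q\operatorname{tr}(KR)=nq^2$. Also $\|S^{1/2}\|_2^2=nq$, and (c) follows.

Finally,
$$\Theta B^*B\Theta=(K-P\Theta-\Theta P+\Theta)+\Theta D\Theta,$$
and the term in parentheses vanishes off $\bar E$. This proves (d). ∎

### Proof of Lemma 2

Give the Hermitian matrices the inner product $\operatorname{tr}(XY)$, with orthonormal basis $\{Y_r\}$ and corresponding derivatives $\partial_r$. Define $V_X:\mathbb C^q\to H$ by $V_Xe_i=B\Theta(\varphi_Xx\,e_i)$, and put $G(X)=V_X^*V_X\ge0$.

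Since $\partial_r\varphi_X=-\operatorname{tr}(RY_r)\varphi_X$ and $\sum_r\operatorname{tr}(RY_r)Y_r=R$, we have
$$\sum_r(\partial_rV_X)Y_re_i=-B(\varphi_Xx\,e_i).$$
Consequently,
$$\operatorname{div}G:=\sum_r\partial_r\operatorname{tr}(GY_r)=-2\operatorname{Re}\sum_i\langle B\Theta(\varphi_Xx\,e_i),\,B(\varphi_Xx\,e_i)\rangle.$$
By Lemma 1(b), we may subtract any element of $P_iH_0$ from $\varphi_Xx$ in the second argument. Hence
$$|\operatorname{div}G|\le2(\operatorname{tr}G)^{1/2}\Big\{\sum_ip_i(\varphi_Xx)^2\Big\}^{1/2}.$$

The weight $\theta$ vanishes on the boundary of the cone $\{X>0\}$, and $\nabla\theta=\theta(X^{-1}+\lambda I/2)\ge\lambda\theta I/2$. Both $G$ and its derivatives are $O(e^{-2\lambda\operatorname{tr}X})$. Integration by parts over the cone gives
$$\frac\lambda2\int\theta\operatorname{tr}G\le\int\operatorname{tr}(G\,\nabla\theta)=-\int\theta\operatorname{div}G.$$
By Cauchy–Schwarz,
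$$\int\theta\operatorname{tr}G\le16\lambda^{-2}\int\theta\sum_ip_i(\varphi_Xx)^2.$$

The map $X\mapsto(I+R)^{1/2}X(I+R)^{1/2}$ has Jacobian $\det(I+R)^q$. So, for each $\omega$, $\varphi_X(\omega)$ has mean one under the probability density proportional to $e^{-\operatorname{tr}X}\det X$. This density is at most $c\theta$. Jensen's inequality now gives $\sum_i\|B\Theta xe_i\|^2\le c\int\theta\operatorname{tr}G$. ∎

### Proof of Theorem 1

Let $\mathcal N$ be an $h$-net for $\mathbb R^d$ or a cubic lattice of spacing $h$. Take $\mathcal L=\mathcal N\cap\mathcal D_T$, so that $n\le ch^{-d}|\mathcal D_T|$ for $T\ge1$. For vectors $y_s$, which may depend on $T$, define the seminorm
$$[y_s]=\limsup_{T\to\infty}\Big(|\mathcal D_T|^{-1}\int_{\mathcal D_T}\|y_s\|^2ds\Big)^{1/2}.$$
For $\lambda\in(0,1)$, let
$$\Omega_\lambda=\{\omega:|\omega|\le1/\lambda,\ R(\omega)\ge\lambda I,\ \lambda\le f_{ii}(\omega)\le1/\lambda\text{ for all }i\}.$$
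As $\lambda\to0$, these sets increase to a set of full measure.

*Step 1: a sufficient condition.* Let $\Omega\subset\Omega_\lambda$ be measurable, let $\epsilon\in(0,1)$, and put $\gamma=\epsilon h^{d/2}$. Suppose that there are bounded operators $V_i:L^2(\Omega)\to H_0$, independent of $T$, such that
$$\|x-V_ix\|\le\gamma\|x\|,\qquad[Q_iV_i\tau_sx]=0\qquad(x\in L^2(\Omega)). \tag{S6}$$
We show that every bounded $x\in L^2(\Omega)$ then satisfies
$$[D\tau_sxe_i]\le c_\lambda\epsilon\sup_\omega|x(\omega)|. \tag{S7}$$

On $\Omega$ we have $I/q\le\Theta\le I/\lambda$. Choose a simple function $\Theta_0$ with the same bounds and $\|\Theta-\Theta_0\|\le\gamma$. Let $1_1,\ldots,1_m$ be the indicators of its level sets. On $L^2(\Omega)$ define
$$Y=\sum_{r,i}1_rV_i^*Q_iV_i1_r,$$
and let $U$ be the spectral projection of $Y$ for $[0,\gamma^2/m]$, extended by zero to $H_0$. Then $U$ commutes with every $1_r$, and hence with $\Theta_0$.

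If $x=Ux$, then $\|Q_iV_ix\|^2\le m\langle x,Yx\rangle\le\gamma^2\|x\|^2$. Thus $\|QU\|\le2\gamma$. Also $I-U\le m\gamma^{-2}Y$ on $L^2(\Omega)$, so (S6) gives $[(I-U)\tau_sx]=0$ for every $x\in L^2(\Omega)$.

Put $Z=BU$. Summing Lemma 1(b) over $i$ and over an orthonormal basis of $UH_0$ gives $\langle B\Theta U,BPU\rangle_2=0$. Here
$$B\Theta U=Z\Theta_0+Z_1,\qquad BPU=Z-Z_2,\qquad\|Z_1\|_2,\|Z_2\|_2\le2\gamma\|B\|_2.$$
It follows that
$$q^{-1}\|Z\|_2^2\le\|Z\|_2(\|Z_1\|_2+\lambda^{-1}\|Z_2\|_2)+\|Z_1\|_2\|Z_2\|_2.$$
By Lemma 1(c), $\|Z\|_2\le c_\lambda\gamma n^{1/2}\le c_\lambda\epsilon|\mathcal D_T|^{1/2}$.

Let $y_s=\tau_sxe_i$. Plancherel's theorem gives $\int\|Zy_s\|^2ds\le\|Z\|_2^2\sup|x|^2$. Since $PD=-S^{1/2}B$ and $QD=-QR$,
$$Dy_s=-S^{1/2}Zy_s+PD(I-U)y_s-QRy_s.$$
The first term has seminorm at most $c_\lambda\epsilon\sup|x|$, and the second has seminorm zero. By (S6) applied to the functions $R_{ji}x$, the third has seminorm at most $q\gamma\|x\|$. This proves (S7).

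Now take $x=f_{ii}^{1/2}1_\Omega$. Using (4) and $\|D\|\le q$, we obtain
$$[\Delta_{\mathcal L}(s)]\le c_\lambda\epsilon+c\Big(\int_{\Omega^c}\operatorname{tr}F\Big)^{1/2}. \tag{S8}$$

*Step 2: part (b).* We first show that the operator $(I-\mathcal I)f_{ii}^{1/2}$ has norm $o(h^{d/2})$. Let $\|y\|=1$. Split $f_{ii}^{1/2}y$ into $u_0$, supported on $h|\omega|\le1$, and $u_r$, supported on $2^{r-1}<h|\omega|\le2^r$ for $r\ge1$.

The function $t^d\bar f(t)$ is bounded and tends to zero at infinity. Hence (S1) gives
$$\|(I-\mathcal I)u_0\|\le c\sup_{t\le1/h}(ht)^k\bar f(t)^{1/2}=o(h^{d/2}).$$
The Sobolev embedding at scale $2^{-r}h$ gives $\sum_l|u_r(l)|^2\le c(2^r/h)^d\|u_r\|^2$. By (S1) and Cauchy–Schwarz,
$$\sum_{r\ge1}\|(I-\mathcal I)u_r\|\le c\Big\{\sum_{r\ge1}2^{rd}\bar f(2^{r-1}/h)\Big\}^{1/2}\le c\Big\{h^d\int_{2h|\omega|\ge1}\bar f(|\omega|)\,d\omega\Big\}^{1/2}=o(h^{d/2}).$$

Take $\Omega=\Omega_\lambda$ and $V_i=(\mathcal If_{ii}^{1/2})^*f_{ii}^{-1/2}$. The first condition in (S6) holds for small $h$. The bounded operator $(\mathcal If_{ii}^{1/2})^*$ sends $g$ to $\sum_l\langle\psi_l,g\rangle\xi_{il}$. This vector lies in $P_iH_0$ when $g$ is spatially supported in $\mathcal D_{T-ch}$. Approximating $f_{ii}^{-1/2}x$ by functions of compact spatial support gives the second condition.

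In (S8), let $h\to0$, then $\epsilon\to0$, then $\lambda\to0$. This proves (5).

*Step 3: part (a).* Let $\mathcal N=hO\mathbb Z^d$, with $O$ orthogonal, and put
$$\pi_{\mathcal N}(\omega)=h^{-d}\sum_{z\ne0}\operatorname{tr}F(\omega+2\pi Oz/h).$$
Choose $h$ uniformly in $[h_0,2h_0]$ and, independently, $O$ from Haar measure. The point $2\pi Oz/h$ has density at most $c(h_0/|z|)^d$, supported where $\pi|z|\le h_0|\omega'|\le2\pi|z|$. The sum of these densities is at most $ch_0^d$. Hence
$$\mathrm E\,\pi_{\mathcal N}(\omega)\le c\int_{|\omega'|\ge\pi/h_0}\operatorname{tr}F(\omega+\omega')\,d\omega',$$
which tends to zero boundedly as $h_0\to0$. We can therefore fix a sequence of lattices with $h\to0$ and $\int\pi_{\mathcal N}(\omega)e^{-|\omega|}d\omega\to0$.

Let $\Omega=\{\omega\in\Omega_\lambda:\pi_{\mathcal N}(\omega)\le\lambda\epsilon^2\}$, and define
$$V_ix=f_{ii}^{1/2}\sum_z(f_{ii}^{-1/2}x)(\,\cdot-2\pi Oz/h).$$
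For small $h$ these translates have disjoint supports. The first condition in (S6) then follows from the definition of $\Omega$.

The function $V_ix$ is $f_{ii}^{1/2}$ times a periodic function. Trigonometric polynomials are dense in $L^2$ of any finite measure on a torus, so $V_ix$ lies in the closed span of $\{\xi_{il}:l\in\mathcal N\}$. Moreover, $V_i$ commutes with lattice translations, and $V_i\tau_sx$ ranges over a compact set as $s$ ranges over a closed cell. Thus $\|Q_iV_i\tau_sx\|\to0$ uniformly as $T-|s|\to\infty$, which gives the second condition.

Since $|\Omega_\lambda\setminus\Omega|\to0$, (S8) proves (5) along this sequence of lattices. Fix a radius $r$. By Fubini's theorem, we can choose a lattice, a value of $T$ and a ball of radius $r+1$ on which $\int\Delta_{\mathcal L}^2$ is as small as we wish. Translate the knots so that this ball is centred at the origin. By (4),
$$|\Delta_{\mathcal L}(s)-\Delta_{\mathcal L}(s')|\le c\max_i\|\xi_{is}-\xi_{is'}\|,$$
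so the functions $\Delta_{\mathcal L}$ are uniformly equicontinuous. Hence $\sup_{\mathcal D_r}\Delta_{\mathcal L}$ can be made smaller than $1/r$. Taking $r=1,2,\ldots$ proves (a). ∎

### Proof of Theorem 2

The covariances are bounded, so it suffices to treat small $h$. Put
$$N=\operatorname{diag}(N_i),\qquad N_i=A_{ii}^{1/2},\qquad\tilde A=\operatorname{sel}A=NRN.$$
The last identity holds because $\operatorname{sel}$ commutes with diagonal rescaling. By compactness of $\mathbb R^d\cup\{\infty\}$, there is $\lambda>0$ with $R\ge\lambda I$ and $\tilde A\ge\lambda I$.

By (S3), we can fix $a\in(0,1/4]$ such that $N^{\pm1}$, $\tilde A$, $R$ and $\Theta$ have entries in $\mathcal W_a$, and
$$|\varphi_X|_a\le ce^{-\lambda\operatorname{tr}X/2}\qquad(X>0). \tag{S9}$$
For (S9), use the neighbourhood of the range of $R$ of radius $\lambda/2$ in operator norm. One further restriction on $a$, depending only on $\Theta$, is imposed in Step 4.

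We have $\rho(s+u)\le e^{a|u|}\rho(s)$, and each $\varphi\in\mathcal W_a$ is an integral of translations. So for any continuous seminorm $p$ on $H_0$,
$$p(g_s)\le c_1\rho(s)\ \text{ for all }s\quad\Longrightarrow\quad p(\varphi g_s)\le c_1|\varphi|_a\,\rho(s)\ \text{ for all }s. \tag{S10}$$

Extend $\mathcal L$ to an $h$-net $\mathcal N$ for $\mathbb R^d$, by adding a maximal $h$-separated set of points at distance more than $h$ from $\mathcal L$. The added points lie outside $\mathcal D$. Let $\Pi=\bigoplus_i\Pi_i$. Split the sum (S4) as $\Pi=\Pi^{\rm in}+\Pi^{\rm out}$, according as $l\in\mathcal L$ or not. Since $\xi_{il}=N_i\tau_l\Lambda^{-m_i}$, the range of $N\Pi^{\rm in}$ lies in $PH$, and $\Pi$ fixes every vector of $N^{-1}PH$.

Fix $\beta\in(d/2,m_0)$. For $b\ge1$, let $v_s$ denote multiplication in space by
$$v_s(u)=\{1+|u-s|/(bh)\}^{-\beta}e^{-2a|u-s|}.$$
Put
$$J=K^{1/2}N^{-1},\qquad\sigma=\sup_s\|Jv_s\|_2/\rho(s).$$
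Lemma 1(c) gives $\|J\|_2\le cn^{1/2}$, so $\sigma$ is finite. It measures the local size of the stitched precision. We first bound the error in terms of $\sigma$, and then use that bound to show that $\sigma\le c$. Until $b$ is fixed at the end of Step 3, constants do not depend on $b$.

*Step 1: approximation errors.* Apply Lemma S1(a) to $\psi_l$, using $\|\psi_l\|_{m_i,h}\le ch^{d/2}$. Every added knot satisfies $|l-s|\ge\delta(s)$, so
$$\begin{aligned}
\|\Pi_i^{\rm out}g_s\|&\le ch^{\nu-\bar\nu}e^{-\delta(s)/2},\\
\|\Pi^{\rm out}v_s\|_1&\le ch^{-\bar\nu}\sum_{l\in\mathcal N\setminus\mathcal L}e^{-2a|l-s|}\le ch^{-\bar\nu-d}e^{-a\delta(s)}.
\end{aligned} \tag{S11}$$

Suppose that $y\in H$ is supported in a cube of side $h$ containing $s'$. On that cube $v_{s'}$ is bounded below, so $\|Jy\|\le c\sigma\rho(s')\|y\|$. We have $BN=J\tilde A-S^{1/2}N$. Writing $\tilde A$ as an integral of translations gives
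$$\|BNy\|\le c(1+\sigma)\rho(s')\|y\|.$$

Modulo $P_iH_0$, the vector $N_ig_s$ equals $N_i(I-\Pi_i)g_s+N_i\Pi_i^{\rm out}g_s$. For the first term, split $(I-\Pi_i)g_s$ over the cubes and use Lemma S1(c). For the second, use (S11) and $\|B\|\le2qn^{1/2}$. We obtain
$$p_i(N_ig_s)\le c(1+\sigma)h^\nu\rho(s),\qquad\|Q_iN_ig_s\|\le ch^\nu\rho(s).$$
Since $N_i^{-1}\in\mathcal W_a$, (S10) gives, for every $\varphi\in\mathcal W_a$,
$$p_i(\varphi g_s)\le c|\varphi|_a(1+\sigma)h^\nu\rho(s),\qquad\|Q_i\varphi g_s\|\le c|\varphi|_ah^\nu\rho(s). \tag{S12}$$

*Step 2: a one-sided bound.* Insert (S9) and (S12) in Lemma 2. The integral converges, and
$$\|B\Theta g_se_i\|\le c(1+\sigma)h^\nu\rho(s). \tag{S13}$$
Recall that $K^{1/2}=B\Theta+S^{1/2}\Theta$. By (S10), every matrix $\Phi$ with entries in $\mathcal W_a$ therefore satisfies
$$\|J\Phi g_se_i\|\le c_\Phi(1+\sigma)\rho(s). \tag{S14}$$

*Step 3: the bound $\sigma\le c$.* Fix $s$, and write $v=v_s$ and $Z=Jv$. We estimate $\langle Z,J\tilde A\Pi v\rangle_2$ from above and from below.

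The finite-rank operator $W=N\Pi^{\rm in}v^2N^{-1}$ is block diagonal and satisfies $W=PW$. Lemma 1(a) gives $\operatorname{tr}(KRW)=\operatorname{tr}(KSW)=\operatorname{tr}W$. Equivalently,
$$\langle Z,J\tilde A\Pi^{\rm in}v\rangle_2=\operatorname{tr}(\Pi^{\rm in}v^2).$$
By Lemma S1(b) and $2\beta>d$, we have $\|\Pi v^2\|_1\le c\sum_z\sup_{\square_z}v^2\le cb^d$. Combining this with (S11) and $\|J\|\le cn^{1/2}$ yields
$$|\langle Z,J\tilde A\Pi v\rangle_2|\le cb^d+c\rho(s)(1+\|Z\|_2). \tag{S15}$$

For the lower bound, let $\epsilon\in(0,1)$ and consider $\Pi_\pm=v^{\pm1}\Pi v^{\mp1}$, defined through their blocks over the cubes. The ratio of any two values of $v$ on $\square_z\cup\square_{z'}$ is at most $\vartheta(z-z')$, where
$$\vartheta(z)=\{1+(|z|+d^{1/2})/b\}^\beta e^{h(|z|+d^{1/2})/2}.$$
Lemma S1(c) therefore gives
$$\|\chi_z(\Pi_\pm-\Pi)\chi_{z'}\|\le c\{\vartheta(z-z')-1\}\eta_{m_0}(z-z').$$
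Since $\beta<m_0$, dominated convergence shows that $\sum_z\{\vartheta(z)-1\}\eta_{m_0}(z)\to0$ as $(1/b,h)\to0$. By the Schur test, $\|\Pi_\pm-\Pi\|\le\epsilon$ for all large $b$ and small $h$, uniformly in $s$. By construction, $\Pi v=v\Pi_-$ and $v\Pi=\Pi_+v$. As $\Pi J^*=J^*$, we also have $\Pi_+Z^*=Z^*$.

Approximate the integrable part of the kernel of $\tilde A$ by a smooth function of compact support. In view of (S2), this gives a decomposition
$$\tilde A=A_\infty+A_1+\Phi\Lambda^{-m_0}.$$
Here $A_\infty\ge\lambda I$ is a constant matrix, the entries of $A_1$ have $\mathcal W_a$ norm at most $\epsilon$, and $\Phi$ has entries in $\mathcal W_a$. We treat the three resulting terms of $\langle Z,J\tilde Av\Pi_-\rangle_2$ in turn.

The matrix $A_\infty$ commutes with $v$. Hence
$$\begin{aligned}
\operatorname{Re}\langle Z,JA_\infty v\Pi_-\rangle_2&=\operatorname{tr}(ZA_\infty Z^*)+\operatorname{Re}\operatorname{tr}\{ZA_\infty(\Pi_--\Pi_+)Z^*\}\\
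&\ge(\lambda-c\epsilon)\|Z\|_2^2.
\end{aligned}$$
Next, $\tau_uv_s=v_{s+u}\tau_u$ gives $\|JA_1v\|_2\le c\epsilon\sigma\rho(s)$. Finally, (S14) gives
$$\|J\Phi\Lambda^{-m_0}v\|_2^2=\int v(u)^2\sum_i\|J\Phi g_ue_i\|^2\,du\le c_\epsilon(bh)^d(1+\sigma)^2\rho(s)^2.$$

Combine these estimates with (S15) and $\|\Pi_-\|\le c$. Divide by $\rho(s)^2$ and take the supremum over $s$:
$$(\lambda-c\epsilon)\sigma^2\le cb^d+c\sigma+c_\epsilon(bh)^{d/2}\sigma(1+\sigma).$$
First fix $\epsilon$ so that $c\epsilon\le\lambda/4$. Next fix $b$ large enough for the bound on $\Pi_\pm$. For all sufficiently small $h$ we then have $c_\epsilon(bh)^{d/2}\le\lambda/4$, and $\sigma\le c$ follows.

*Step 4: doubling the rate.* For a bounded operator $Y$ on $H_0$, put
$$\|Y\|_\rho=\sup_{s,t}\frac{|\langle g_s,Yg_t\rangle|}{\rho(s)\rho(t)}.$$
On $\bar E$, (3) gives $D_{ij}=Q_iR_{ij}Q_j-Q_iR_{ij}-R_{ij}Q_j$. Each term pairs two residuals; for example, $\langle g_s,Q_iR_{ij}g_t\rangle=\langle Q_ig_s,Q_iR_{ij}g_t\rangle$. We bound these terms by (S12). Off $\bar E$, we use Lemma 1(d) and (S13). The result is
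$$\|D_{ij}\|_\rho\le ch^{2\nu}\ \text{ on }\bar E,\qquad\|(\Theta D\Theta)_{ij}\|_\rho\le ch^{2\nu}\ \text{ off }\bar E. \tag{S16}$$

It remains to solve this linear system for $D$. The projective tensor product $\mathcal A=\mathcal W_a\hat\otimes\mathcal W_a$ is a commutative unital Banach algebra, whose characters are pairs of characters of $\mathcal W_a$. It acts on bounded operators by $(\varphi\otimes\varphi')Y=\varphi Y\varphi'$. By (S10), this action is contractive for $\|\cdot\|_\rho$. The map from $D$ to the $q^2$ operators in (S16) is a $q^2\times q^2$ matrix over $\mathcal A$.

Evaluate this matrix at $\omega,\omega'\in\mathbb R^d\cup\{\infty\}$. A vector in its kernel is a $q\times q$ matrix $Y$ that vanishes on $\bar E$ and for which $\Theta(\omega)Y\Theta(\omega')$ vanishes off $\bar E$. Then
$$0=\operatorname{tr}\{Y^*\Theta(\omega)Y\Theta(\omega')\}=\|\Theta(\omega)^{1/2}Y\Theta(\omega')^{1/2}\|_2^2,$$
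so $Y=0$. By compactness, the determinant is nonzero at every character of $\mathcal A$, provided $a$ was chosen small enough. The matrix is then invertible over $\mathcal A$, and (S16) gives $\|D_{ij}\|_\rho\le ch^{2\nu}$ for all $i,j$.

Finally, $\xi_{is}=N_i\Lambda^{m_0-m_i}g_s$, and the multiplier belongs to $\mathcal W_a$. Equations (4) and (S10) give (6) for $i\ne j$. For $i=j$ the error is zero. ∎

### Proof of Proposition 1

(a) By (2), the absolute error at $(s,s)$ equals $|\Sigma_{ij}|$ times the kriging variance of $C_0$ at $s$. Let $u$ be a rescaled smooth bump with $u(s)=1$, supported in the open ball of radius $\kappa h/2$ about $s$. It vanishes on $\mathcal L$. Its norm in the reproducing kernel Hilbert space of $C_0$ is at most $c\|\Lambda^{m_0}u\|\le ch^{-\nu}$. The kriging error functional at $s$ takes the value one on $u$. Its squared norm, which is the kriging variance, is therefore at least $c'h^{2\nu}$.

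(b) At lag $t$, take $C_{ii}=e^{-|t|}$, $C_{12}=C_{23}=e^{-2|t|}/4$ and $C_{13}=0$. The nonzero coherences equal
$$\frac{f_{12}}{f_{22}}=\frac12-\frac3{2(4+\omega^2)}\in(0,1/2).$$
The coherence matrix is thus at least $(1-2^{-1/2})I$, and Definition 2 holds with $\nu=1/2$.

Given the whole process $w_2$, both $w_1(0)$ and $w_3(0)$ have conditional mean
$$\hat w=\frac12w_2(0)-\frac38\int e^{-2|t|}w_2(t)\,dt.$$
Conditional independence gives $M_{13}(0,0)=\operatorname{var}(\hat w)$. Since $0\in\mathcal L$, it also gives $M^{\mathcal L}_{13}(0,0)=\operatorname{var}[\mathrm E\{\hat w\mid w_2(\mathcal L)\}]$. The difference is
$$\operatorname{var}\{\hat w\mid w_2(\mathcal L)\}\ge\operatorname{var}\{\hat w\mid w_2(t),\,t\le T\}.$$
By stationarity, the right-hand side equals
$$\frac9{64}\,e^{-4T}\operatorname{var}\Big\{\int_0^\infty e^{-2t}w_2(t)\,dt\ \Big|\ w_2(t),\,t\le0\Big\}.$$
The last variance is positive because $w_2$ is an Ornstein–Uhlenbeck process. ∎
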